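# A complexity trichotomy for the relative robust shortest path problem with interval data on graph classes closed under topological minors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the relative robust (minmax regret) shortest path problem with interval data by the undirected graph underlying the network. Networks are directed, may contain cycles, and have no parallel arcs. For every class of graphs closed under topological minors, and so for every minor-closed class, exactly one of three cases occurs. If the class omits a ladder and a necklace, the problem is polynomially solvable. If it contains all ladders or all necklaces and has bounded treewidth, the problem is NP-hard and has a fully polynomial approximation scheme. Otherwise the problem is strongly NP-hard, is W[1]-hard with the regret as parameter, and has no efficient polynomial time approximation scheme unless FPT = W[1]. The last case already occurs for planar digraphs of maximum degree three with interval bounds in {0,1}.

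*Keywords:* Robust optimization; Minmax regret; Shortest path problem; Interval data; Approximation schemes; Graph minors

## 1. Introduction

This paper asks how the shape of a network governs the difficulty of finding a robust path in it. The length of each arc is known only to lie in an interval. A path is chosen before the lengths are revealed, and is judged by the largest amount by which it can turn out longer than a shortest path. Minimizing this amount is the *relative robust*, or *minmax regret*, shortest path problem [12,17].

Zieliński [22] proved the problem NP-hard, even in planar acyclic graphs of degree three, by a reduction from a partition problem. He proposed two directions for further work: identifying the polynomial cases and finding efficient approximation algorithms. Averbakh and Lebedev [1] proved strong NP-hardness in general graphs.

Both directions have been pursued. Kasperski and Zieliński showed that a shortest path for the interval midpoints is a 2-approximation [13]. For series-parallel multidigraphs they proved NP-hardness and gave a pseudopolynomial algorithm [14] and a fully polynomial time approximation scheme, or FPTAS [15]. Escoffier et al. [8] found further tractable cases. These include a polynomial algorithm when the regret is bounded by a constant, and a pseudopolynomial one when treewidth and degree are both bounded. The recent inapproximability results of [16] concern linear programming, assignment and spanning trees. None of these results determines where the tractable cases of the path problem end.

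We determine this for every class of underlying graphs closed under topological minors (Theorem 6). There are two boundaries.

- Unless P = NP, the problem is polynomial exactly when the class omits some ladder and some necklace (a ring of triangles).
- Unless FPT = W[1], the problem has an FPTAS exactly when the class has bounded treewidth. In all other classes there is not even a $(1+\varepsilon)$-approximation in time $f(1/\varepsilon)\,n^{O(1)}$.

The second boundary rests on a W[1]-hardness proof for planar digraphs (Theorem 1). The first rests on a structural result: a 2-connected graph without long ladders or necklaces has only polynomially many paths (Theorem 5).

Our planar instances contain directed cycles. For acyclic digraphs, not necessarily planar, we give a separate reduction. Under the Exponential Time Hypothesis (ETH), it shows that the exponent in the algorithm for bounded regret is optimal up to a logarithmic factor.

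## 2. Problem definition

Let $G=(V,A)$ be a digraph with $n$ nodes and $m$ arcs, without loops or parallel arcs. Two opposite arcs are allowed. We are given an origin $o$ and a destination $d\ne o$ reachable from $o$. Nodes not reachable from $o$ are irrelevant and may be deleted. Each arc $e$ has an interval $[\underline l_e,\overline l_e]$ with nonnegative integer bounds, of *width* $w_e=\overline l_e-\underline l_e$. A *scenario* selects a length from each interval.

Let $P$ be the set of simple paths from $o$ to $d$, viewed as arc sets. For $X\subseteq A$ we write $\underline l(X)$, $\overline l(X)$ and $w(X)$ for the sums over $X$.

**Definition 1.** The scenario $s_X$ gives the arcs of $X$ their upper bounds and all other arcs their lower bounds. Let $\delta_X(v)$ be the distance from $o$ to $v$ in $s_X$, and put
$$Z(X)=\overline l(X)-\delta_X(d).$$

**Statement 1** (Karaşan et al. [12]). The difference between the length of $p\in P$ and the length of a shortest path is largest in scenario $s_p$. Hence the maximum regret of $p$ is
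$$Z(p)=\max_{p'\in P}\bigl(\overline l(p\setminus p')-\underline l(p'\setminus p)\bigr).\tag{1}$$

The problem RRSPP asks for a path attaining $\mathrm{OPT}=\min_{p\in P}Z(p)$. Its decision version, Decision-RRSPP, is as follows.

INPUT: An instance of RRSPP and a nonnegative integer $D$.

QUESTION: Is $\mathrm{OPT}\le D$?

**Statement 2** (Kasperski and Zieliński [13]). A shortest path $p_0$ for the lengths $(\underline l_e+\overline l_e)/2$ satisfies $Z(p_0)\le 2\,\mathrm{OPT}$.

An *efficient polynomial time approximation scheme* (EPTAS) finds a path with $Z(p)\le(1+\varepsilon)\mathrm{OPT}$ in time $f(1/\varepsilon)$ times a fixed polynomial in the input size. Throughout, $f$ is any computable function. An FPTAS is an EPTAS with polynomial $f$. For treewidth, W[1] and ETH, see [4].

**Definition 2.** A simple undirected graph $H$ is a *topological minor* of $U$ if $U$ has a subgraph that is a subdivision of $H$. A class $\mathcal G$ of simple graphs is *closed* if it contains all topological minors of its members. RRSPP($\mathcal G$) is the restriction of RRSPP to digraphs whose underlying simple undirected graph is in $\mathcal G$.

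Every minor-closed class is closed, and so is every class defined by a bound on the degree.

**Definition 3.** Let $k\ge2$. The *ladder* $L_k$ consists of two disjoint paths on $k$ nodes, the *rails*, and $k$ edges, the *rungs*, joining corresponding nodes. The *necklace* $N_k$ consists of a cycle $x_1y_1x_2y_2\ldots x_ky_k$ and nodes $z_1,\dots,z_k$, where $z_i$ is adjacent to $x_i$ and $y_i$.

**Lemma 1.** *For $X,Y\subseteq A$, $v\in V$ and $p,p'\in P$:*

1. $|\delta_X(v)-\delta_Y(v)|\le w(X\triangle Y)$;
2. *if $X\subseteq Y$, then $Z(X)\le Z(Y)$;*
3. $w(p\triangle p')\le Z(p)+Z(p')$;
4. $Z(p)\ge\overline l(p)-\overline l(p')$.

**Proof.** The lengths of any simple path in $s_X$ and $s_Y$ differ by at most $w(X\triangle Y)$, which gives part 1. If $X\subseteq Y$, it follows that $Z(Y)-Z(X)\ge\overline l(Y\setminus X)-w(Y\setminus X)\ge0$. For part 3, add the term of $p'$ in formula (1) for $Z(p)$ to the term of $p$ in the formula for $Z(p')$. Part 4 holds because $\delta_p(d)\le\overline l(p')$. □

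## 3. The complexity of RRSPP in planar graphs and in acyclic graphs

The two reductions of this section use four kinds of arcs:

- *free* arcs, with interval $[0,0]$;
- *gates*, with interval $[0,1]$;
- *tolls*, with interval $[1,1]$;
- *barred* arcs, with interval $[0,B]$.

A path in $P$ is *admissible* if it has no barred arc. In both constructions admissible paths exist and all have the same upper length $\overline l(p)=\Lambda$. We set $B=2\Lambda$ and $D=\Lambda-1$.

Given an admissible path $p$, call an arc *open* if its length in $s_p$ is zero. The open arcs are the free arcs, the barred arcs and the gates not on $p$. We call $p$ *blocking* if no path from $o$ to $d$ consists of open arcs.

**Lemma 2.** *In such an instance, $\mathrm{OPT}\le D$ if and only if some admissible path is blocking.*

**Proof.** By Lemma 1(4), a path with a barred arc has $Z\ge B-\Lambda=\Lambda$. An admissible path has $Z(p)=\Lambda-\delta_p(d)$, and the integer $\delta_p(d)$ is positive exactly when $p$ is blocking. □

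Replacing a barred arc by a path of $B$ arcs with interval $[0,1]$ changes no regret. We do this at the end of each construction, so that all bounds lie in $\{0,1\}$.

The first reduction is from CLIQUE.

INPUT: A graph $H$ on the vertices $1,\dots,h$ and an integer $k$.

QUESTION: Does $H$ have $k$ pairwise adjacent vertices?

CLIQUE is NP-complete, and is W[1]-hard with parameter $k$ [4,9]. Under ETH it cannot be solved in time $f(k)h^{o(k)}$ [3]. We arrange its adjacency tests in a square array, as in Marx's grid tiling method [18].

**Theorem 1.** *In planar digraphs of maximum degree three with all bounds in $\{0,1\}$, Decision-RRSPP is NP-hard, and is W[1]-hard with parameter $D$. Under ETH it cannot be solved on these instances in time $f(D)\,n^{o(\sqrt D)}$.*

**Proof.** We may assume that $2\le k\le h$ and that $H$ has an edge. For $1\le i,j\le k$ put
$$S_{ii}=\{(a,a):1\le a\le h\},\qquad S_{ij}=\{(a,b):ab\in E(H)\}\quad(i\ne j).$$
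Then $H$ has a $k$-clique if and only if there are $a_1,\dots,a_k,b_1,\dots,b_k$ with
$$(a_i,b_j)\in S_{ij}\quad\text{for all }i,j.\tag{2}$$

*The cells.* For each pair $(i,j)$ we build a cell with nodes $(x,y)$, where $0\le x\le2h$ and $0\le y\le2h+1$ (see Fig. 1). It has the following arcs.

- For $1\le y\le 2h$, *track* $y$ is the path $(0,y)\to(1,y)\to\dots\to(2h,y)$ of free arcs.
- For even $x$ and $0\le y\le 2h$, the nodes $(x,y)$ and $(x,y+1)$ are joined by barred arcs in both directions.
- For $1\le b\le h$, *return route* $b$ is the path
$$(2b,0)\to(2b-1,0)\to(2b-1,1)\to\dots\to(2b-1,2h+1)\to(2b-2,2h+1).$$
For each $(a,b)\in S_{ij}$, its arc $(2b-1,2a-1)\to(2b-1,2a)$ is a gate, denoted $g_{ij}(a,b)$. Its other arcs are barred.

For $1\le a\le h$, node $(0,2a-1)$ is *entry* $a$ of the cell and node $(2h,2a)$ is *exit* $a$.

```
            x=2b-2     2b-1       2b
 y=2h+1        * <...... *         *
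               :         ^         :
               :         :         :
 y=2a       -> * ------> * ------> * ->
               :         ^         :
               :         | gate    :
 y=2a-1     -> * ------> * ------> * ->
               :         ^         :
               :         :         :
 y=0           *         * <...... *
```
*Fig. 1. Return route $b$ crossing two tracks. Dotted connections are barred.*

*The connections.* Place cell $(i,j)$ in row $i$ from the bottom and column $j$ from the left.

For $i<k$ and even $x$, join node $(x,2h+1)$ of cell $(i,j)$ to node $(x,0)$ of cell $(i+1,j)$ by barred arcs in both directions. For $0\le b\le h$, the nodes with $x=2b$ in the cells of column $j$ now form a two-way barred path, which we call *line* $(j,b)$. For each $j$, add a barred arc from $o$ to the bottom node of line $(j,h)$, and one from the top node of line $(j,0)$ to $d$.

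Put $c_0=o$ and $c_k=d$, and add nodes $c_1,\dots,c_{k-1}$. For all $i$ and $a$, add tolls

- from $c_{i-1}$ to entry $a$ of cell $(i,1)$;
- from exit $a$ of cell $(i,j)$ to entry $a$ of cell $(i,j+1)$, for $j<k$;
- from exit $a$ of cell $(i,k)$ to $c_i$.

**Property 1.** *The digraph is planar.*

All arcs within cells and along lines are drawn as grid edges. The tolls between adjacent cells are parallel segments. Wrap the array around a vertical cylinder, leaving a vertical strip between its right and left sides.

One side of the strip carries the exits of the last cells of rows $1,\dots,k$, in this order. The other side carries the entries of the first cells, in the same order. Node $c_i$ is joined to the exits of row $i$ and the entries of row $i+1$, so these stars can be drawn in disjoint bands of the strip. Place $o$ in the bottom cap of the cylinder and $d$ in the top cap. Their barred arcs end on the bottom and top boundaries of the array, respectively. This is a drawing on a sphere without crossings.

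**Property 2.** *The admissible paths correspond bijectively to the choices of $a_i$ and $b_{ij}$ with $(a_i,b_{ij})\in S_{ij}$ for all $i,j$. The gates on such a path are exactly the $g_{ij}(a_i,b_{ij})$.*

An admissible path arriving at entry $a$ of a cell moves along track $2a-1$. Only barred arcs leave the last node of that track, so the path must take a gate to track $2a$. No gate leaves an even track, so it continues to exit $a$. The tolls preserve $a$ along a row, and the node $c_i$ allows a new choice for the next row. This proves Property 2.

Such choices exist, since we can take every $a_i$ to be a non-isolated vertex of $H$. Every admissible path has $k$ gates and $k+1$ tolls per row, so $\Lambda=k(2k+1)$.

**Property 3.** *An admissible path is blocking if and only if $b_{1j}=\dots=b_{kj}$ for every $j$.*

⇒ Suppose that these values are not all equal for some $j$. Then for each $b$ there is a row $i$ with $b_{ij}\ne b$. Return route $b$ of cell $(i,j)$ is open and leads from line $(j,b)$ to line $(j,b-1)$. Lines are open in both directions. Hence open arcs lead from $o$ through lines $(j,h),(j,h-1),\dots,(j,0)$ to $d$, and the path is not blocking.

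⇐ Suppose that $b_{ij}=b_j$ for all $i,j$. Let $K$ consist of $o$ and, in each cell $(i,j)$, the nodes $(x,y)$ with
$$x\ge2b_j,\qquad\text{or}\qquad x=2b_j-1\ \text{ and }\ y\le2a_i-1.$$
We check that no open arc leaves $K$.

- A track arc increases $x$ by one, so it cannot leave $K$.
- Each line lies entirely inside or entirely outside $K$.
- In cell $(i,j)$, the return routes $b>b_j$ lie inside $K$ and those with $b<b_j$ lie outside. Route $b_j$ leaves $K$ only through $g_{ij}(a_i,b_j)$, which is not open.
- The barred arcs from $o$ end in $K$, and those into $d$ start outside $K$.
- Tolls are never open.

Since $d\notin K$, the path is blocking. This proves Property 3.

By Properties 2 and 3, a blocking path exists exactly when (2) has a solution. By Lemma 2, $\mathrm{OPT}\le D=2k^2+k-1$ if and only if $H$ has a $k$-clique.

*Reducing the degree.* Replace each node $v$ by a directed cycle of $\max\{3,\deg v\}$ free arcs, where $\deg v$ counts entering and leaving arcs. Attach the old arcs to distinct nodes of the cycle, in their cyclic order around $v$. Take any nodes of the cycles of $o$ and $d$ as the new terminals. The result is planar and has maximum degree three.

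Every old path lifts to a new path with the same regret. Conversely, the old arcs on a new path form a set $X$ containing an old path $p\in P$. The regret of the new path is $Z(X)$, which is at least $Z(p)$ by Lemma 1(2). So OPT is unchanged.

After the barred arcs are subdivided, the digraph has $O(k^4h^2)$ nodes. It is built in polynomial time, and $D=\Theta(k^2)$. All three assertions now follow from those for CLIQUE. □

For acyclic digraphs we start from PARTITIONED SUBGRAPH ISOMORPHISM, in the following form.

INPUT: A graph $F$ without isolated vertices, with edges $u_1v_1,\dots,u_tv_t$, and nonempty sets $S_1,\dots,S_t\subseteq\{1,\dots,h\}^2$.

QUESTION: Are there values $\alpha_u$, $u\in V(F)$, with $(\alpha_{u_r},\alpha_{v_r})\in S_r$ for all $r$?

This problem contains CLIQUE, so it is W[1]-hard with parameter $t$. Marx [19] proved that under ETH it cannot be solved in time $f(t)h^{o(t/\log t)}$.

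**Theorem 2.** *In acyclic digraphs with all bounds in $\{0,1\}$, Decision-RRSPP is W[1]-hard with parameter $D$. Under ETH it cannot be solved on these instances in time $f(D)\,n^{o(D/\log D)}$.*

**Proof.** For $r=1,\dots,t$ in turn, create four *chains*, in the order
$$(r,u_r,+),\quad(r,u_r,-),\quad(r,v_r,+),\quad(r,v_r,-).$$
Each chain has its own node-disjoint gates $g(1),\dots,g(h)$. Barred arcs link $o$, these gates and $d$ into a path. The gates appear in increasing order if the sign is $+$, and in decreasing order otherwise.

For any two chains $(r,u,\sigma)$ and $(r',u,\sigma)$ with $r<r'$, and every $a$, add a barred arc from the tail of $g(a)$ in the first to the tail of $g(a)$ in the second.

Add tolls from $o$ to the tails of all gates of the first chain, and from the heads of all gates of the last chain to $d$. Between consecutive chains, add a toll from the head of $g(a)$ to the tail of $g(a')$ as follows:

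- from $(r,u,+)$ to $(r,u,-)$, when $a=a'$;
- from $(r,u_r,-)$ to $(r,v_r,+)$, when $(a,a')\in S_r$;
- from $(r,v_r,-)$ to $(r+1,u_{r+1},+)$, for all $a,a'$.

No arc goes backward in a chain or to an earlier chain, so the digraph is acyclic. The parallel arcs at $o$ and $d$ disappear when barred arcs are subdivided.

An admissible path uses one gate of each chain, so $\Lambda=8t+1$. These paths correspond to the choices of a pair $(\alpha_{r,u_r},\alpha_{r,v_r})\in S_r$ for each $r$. We claim that a path is blocking if and only if, for each $u$, the value $\alpha_{r,u}$ does not depend on $r$.

⇒ Let $a=\alpha_{r,u}$ differ from $a'=\alpha_{r',u}$, where $r<r'$. Choose the sign $\sigma$ for which $g(a)$ comes after $g(a')$. Follow chain $(r,u,\sigma)$ from $o$ to the tail of $g(a)$, cross to chain $(r',u,\sigma)$, and follow it to $d$. All these arcs are open.

⇐ Let $K$ be the union of the initial parts of the chains, from $o$ up to the tail of the gate used. Chains with the same vertex and sign are cut at the same position. Hence no open arc leaves $K$, and $d\notin K$.

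Lemma 2, with $D=8t$, completes the proof. □

**Corollary 1.** *Unless FPT = W[1], RRSPP has no EPTAS in planar digraphs of maximum degree three, and none in acyclic digraphs. Under ETH, no approximation scheme runs in time $f(1/\varepsilon)\,n^{o(1/\sqrt\varepsilon)}$ in the first case, or in time $f(1/\varepsilon)\,n^{o(\varepsilon^{-1}/\log\varepsilon^{-1})}$ in the second. This holds even with all bounds in $\{0,1\}$.*

**Proof.** For $\varepsilon=1/(D+1)$ we have $(1+\varepsilon)D<D+1$. Regrets are integers, so a $(1+\varepsilon)$-approximation decides whether $\mathrm{OPT}\le D$. □

**Remark 1.** The exponent in Theorem 2 is optimal up to the logarithmic factor. Polynomial solvability for fixed $D$ is due to [8], and here is a short proof of the bound $m^{O(D)}$ times a polynomial. If $Z(p_0)>2D$, the answer is no. Otherwise, suppose that an optimal path $p^*$ has $Z(p^*)\le D$. Then $w(p^*\triangle p_0)\le3D$, which leaves $m^{O(D)}$ candidates for the set $Y$ of arcs of positive width on $p^*$.

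For each candidate, compute a 0–1 flow $X\supseteq Y$ of value one from $o$ to $d$ minimizing $\overline l(X)$, if one exists, and evaluate a path of $P$ contained in it. For the correct candidate, $\overline l(X)\le\overline l(p^*)$ and $\delta_X(d)\ge\delta_{p^*}(d)$. That path is therefore optimal by Lemma 1(2).

## 4. The complexity of RRSPP in graphs of bounded treewidth

We solve the integer programming model of [12] by dynamic programming. The added observation is that its node potentials can be confined to ranges of length $O(\mathrm{OPT})$, however long the arcs are. No degree bound is needed.

**Theorem 3.** *For every fixed $\tau$, RRSPP in digraphs whose underlying graph has treewidth at most $\tau$ can be solved in time $O((\mathrm{OPT}+1)^{\tau+1})$ times a polynomial in the input size.*

**Proof.** Let $p_0$ be as in Statement 2, and put $Z_0=Z(p_0)$. We minimize $\overline l(X)-\pi_d+\pi_o$ over arc sets $X$ and integers $\pi_v$, $v\in V$, subject to the following conditions.

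(A) Each node has at most one entering and at most one leaving arc in $X$. The number of leaving arcs minus the number of entering arcs is $1$ at $o$, $-1$ at $d$, and $0$ elsewhere.

(B) For each arc $(i,j)$, the difference $\pi_j-\pi_i$ is at most the length of $(i,j)$ in $s_X$.

(C) For each node $v$, $|\pi_v-\delta_{p_0}(v)|\le2Z_0$.

In any feasible solution, $X$ contains a path $p\in P$ by (A), and $\pi_d-\pi_o\le\delta_X(d)$ by (B). Its value is therefore at least $Z(X)\ge Z(p)$.

Conversely, let $p^*$ be optimal. The pair $X=p^*$, $\pi=\delta_{p^*}$ satisfies (A) and (B) and has value OPT. It satisfies (C) by parts 1 and 3 of Lemma 1. So the minimum is OPT, and every minimizer contains an optimal path.

Compute a nice tree decomposition of width at most $\tau$ in which each arc is introduced exactly once [2,4]. For each node $v$ of a bag, a state records $\pi_v$ and two counters in $\{0,1\}$. They count the chosen arcs entering and leaving $v$ among those introduced so far. There are at most $(4(4Z_0+1))^{\tau+1}$ states, and we store the least cost of each. The transitions are as follows.

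- When a node is introduced, choose its potential subject to (C) and set its counters to zero.
- When an arc is introduced, decide whether it is in $X$ and check (B). If it is chosen, update the counters and add its upper bound to the cost.
- At a join, require equal potentials and add the counters and costs. Discard combinations in which a counter exceeds one.
- When a node is forgotten, check (A). Add $\pi_o$ or $-\pi_d$ if it is the corresponding terminal.

For fixed $\tau$, the number of transitions at each bag is $O((Z_0+1)^{\tau+1})$. Since $Z_0\le2\,\mathrm{OPT}$, the bound follows. □

We now apply the scaling method of [15].

**Corollary 2.** *For every fixed $\tau$, RRSPP has an FPTAS in digraphs of treewidth at most $\tau$. For $0<\varepsilon\le1$ its running time is $O((n/\varepsilon)^{\tau+1})$ times a polynomial in the input size.*

**Proof.** If $Z_0=0$, return $p_0$. Otherwise put $\theta=\varepsilon Z_0/(4n)$ and replace each bound $l$ by $\lfloor l/\theta\rfloor$. By (1), the new regret $Z'$ satisfies $|Z(p)-\theta Z'(p)|\le n\theta$ for every $p\in P$.

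The new optimum is thus at most $4n/\varepsilon+n$, and Theorem 3 finds a path attaining it in the stated time. The original regret of this path is at most $\mathrm{OPT}+2n\theta\le(1+\varepsilon)\mathrm{OPT}$. □

**Remark 2.** Unless FPT = W[1], the running time cannot be improved to $f(\tau)$ times a fixed polynomial in the input size and $1/\varepsilon$. Packing items of unary sizes $a_1,\dots,a_q$ into $k$ bins of unary capacity $b$ is W[1]-hard with parameter $k$ [11]. By adding unit items, we may assume that $\sum a_i=kb$.

Put $\Lambda=(2q+k)b$. Build $k$ internally disjoint chains from $o$ to $d$, each containing item arcs $[0,a_1],\dots,[0,a_q]$ in this order. Link these to one another and to the terminals by subdivided arcs of total interval $[0,2\Lambda]$. Take nodes $c_0=o,c_1,\dots,c_q=d$. In each chain, add arcs $[b,b]$ from $c_{i-1}$ to the tail of item arc $i$, and from its head to $c_i$. The treewidth is $O(k)$.

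A path using a linking arc has regret at least $\Lambda$. The other paths correspond to assignments of items to chains, and have regret $\Lambda$ minus the least load of a chain. So $\mathrm{OPT}\le\Lambda-b$ exactly when a packing exists, and $\varepsilon=1/\Lambda$ decides this.

Within bounded treewidth, two simple families already give NP-hardness. The necklace case is a variant of the series-parallel result of [14], and is included for completeness.

**Theorem 4.** *RRSPP is NP-hard in acyclic orientations of necklaces and in acyclic orientations of ladders.*

**Proof.** We reduce from PARTITION [9]. Given positive integers $a_1,\dots,a_q$ with sum $2b$, where $q\ge2$, it asks for a subset with sum $b$.

*Necklaces.* In $N_q$ put $o=x_1$ and $d=y_q$. Use the following arcs:

- $(x_i,y_i)$ with interval $[2a_i,2a_i]$, and $(x_i,z_i)$ with interval $[0,3a_i]$;
- $(z_i,y_i)$ and, for $i<q$, $(y_i,x_{i+1})$, with interval $[0,0]$;
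- $(o,d)$ with interval $[2b,4b]$.

The one-arc path has regret $4b$. Any other path $p$ visits the nodes $z_i$ for an arbitrary subset of the items, with sum $\sigma$, say. Then $\overline l(p)=4b+\sigma$ and $\delta_p(d)=\min\{2b,2\sigma\}$, so $Z(p)=3b+|\sigma-b|$. Thus $\mathrm{OPT}\le3b$ exactly when a partition exists.

*Ladders.* Number the rails of $L_{2q+2}$ by $0,1$ and the positions along them by $0,\dots,2q+1$. Direct both rails forward, and write $\rho(i)=i\bmod2$. The origin is at position $0$ of rail $0$. The destination is at position $2q+1$ of rail $\rho(q)$. Put $B=(2q+4)b$.

- For $1\le i\le q$, both arcs from position $2i-1$ to position $2i$ have interval $[0,a_i]$. The rungs at these two positions lead from rail $\rho(i-1)$ to rail $\rho(i)$ and have interval $[b,b]$.
- For $0\le i\le q$, the arc from position $2i$ to position $2i+1$ has interval $[0,0]$ on rail $\rho(i)$, and $[0,B]$ on the other rail.
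- The first rung leaves $o$ and the last rung enters $d$. Both have interval $[0,0]$.

Consider a path $p$ avoiding the arcs $[0,B]$. For each item it uses one rung of length $b$ and one of the two arcs $[0,a_i]$, and either arc can be chosen. So $\overline l(p)=(q+2)b$. Let $\sigma$ be the sum of the items taken on rail $0$.

In $s_p$, the routes along the two rails, completed by end rungs where needed, have lengths $\sigma$ and $2b-\sigma$. Every other route uses a rung of length $b$. Hence $\delta_p(d)=b-|\sigma-b|$, and
$$Z(p)=(q+1)b+|\sigma-b|.$$
A path using an arc $[0,B]$ has regret at least $(q+2)b$ by Lemma 1(4). Thus $\mathrm{OPT}\le(q+1)b$ exactly when a partition exists. □

## 5. The polynomially solvable cases

We now show that ladders and necklaces are the only obstructions. Graphs excluding a ladder alone were characterized by Huynh et al. [10]. We need a different conclusion, a bound on the number of paths, and prove it directly.

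In the three lemmas below, $U$ is a simple undirected graph and *disjoint* means node-disjoint. An *ear* of a path $W$ is a path with two distinct ends on $W$, no inner node on $W$, and no edge of $W$. Its *span* is the subpath of $W$ between its ends. We write $W[x,y]$ for the subpath between $x$ and $y$.

**Lemma 3.** *Suppose that two disjoint paths of $U$ are joined by $k^2$ pairwise disjoint paths with no inner node on either of them. Then $U$ contains a subdivision of $L_k$.*

**Proof.** By the Erdős–Szekeres theorem [7], a sequence of $k^2$ distinct numbers has a monotone subsequence of length $k$. Hence $k$ of the joining paths meet the two paths in the same order or in opposite orders. They serve as rungs. □

The sequence of overlapping ears in the next proof is a classical device of Dirac [6].

**Lemma 4.** *Let $U$ be 2-connected and contain no subdivision of $L_k$ or $N_k$. Then every path $W$ of $U$ has fewer than $4k^6$ pairwise disjoint ears.*

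**Proof.** Write $W=v_0\ldots v_t$ and order its nodes accordingly. We may assume $t\ge2$. Consider a family of pairwise disjoint ears.

By Lemma 3, applied to the two components of $W-e$, each edge $e$ of $W$ lies in fewer than $k^2$ of their spans. Greedy colouring of intervals therefore divides the family into fewer than $k^2$ classes, each with edge-disjoint spans. Since the ears have distinct ends, the spans in a class are disjoint. It suffices to show that each class $\mathcal E$ has fewer than $4k^4$ members.

Put $y_0=v_1$. While $y_{i-1}\ne v_t$, the graph $U-y_{i-1}$ is connected, so some ear has ends $x_i<y_{i-1}<y_i$. Choose such an ear $Q_i$ with $y_i$ as late as possible. This gives ears $Q_1,\dots,Q_r$ whose spans cover $W$.

By the choice of $Q_i$, no ear leads from a node before $y_{i-1}$ to a node after $y_i$. It follows that
$$x_1<y_0\le x_2<y_1\le x_3<y_2\le x_4<\cdots.\tag{3}$$
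It also follows that $Q_i$ and $Q_j$ have no common inner node for $i<j$. Otherwise their union would contain an ear from $x_i$ to $y_j$.

The odd-numbered ears, joined by the subpaths $W[y_i,x_{i+2}]$, form a path. So do the even-numbered ears, and by (3) these two paths are disjoint. The subpaths $W[x_{i+1},y_i]$ with odd $i<r$ join them, are pairwise disjoint, and have no inner node on either. Lemma 3 gives $\lfloor r/2\rfloor<k^2$, so $r<2k^2$.

At most $2r$ members of $\mathcal E$ have a span containing an end of some $Q_i$. The span of every other member lies in the interior of some $W[x_i,y_i]$. Fix $i$ and consider the members whose spans lie in this interior.

- At most $k-1$ of them are disjoint from $Q_i$. Indeed, $k$ such ears and the cycle $Q_i\cup W[x_i,y_i]$ would form a subdivision of $N_k$. Here we use that an ear and its span cannot both be single edges, since $U$ is simple.
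- At most $k^2-1$ of them meet $Q_i$. Follow each such ear from one end to its first node on $Q_i$. This gives disjoint paths from the interior of $W[x_i,y_i]$ to $Q_i$, and Lemma 3 applies.

Altogether,
$$|\mathcal E|\le2r+r(k-1)+r(k^2-1)=r(k^2+k)<4k^4.\qquad\square$$

**Lemma 5.** *Let $T$ be a depth-first search tree of a connected graph $U$. If a path $W$ has at most $\nu$ pairwise disjoint ears, then at most $4\nu$ edges of $W$ lie outside $T$.*

**Proof.** We first find a set $S$ of at most $\nu$ nodes meeting every ear contained in $T$. Call the node of such an ear nearest the root its *top*. Repeatedly choose, among the ears in $T$ not yet met by $S$, one with the deepest top, and add that top to $S$. Any remaining ear that intersects the chosen one contains its top. Hence the chosen ears are pairwise disjoint, and $|S|\le\nu$.

Let $C$ be a component of $T-S$, and take two nodes of $W$ in $C$. Split the tree path between them at the nodes of $W$. Each piece is an edge of $W$ or an ear, and $C$ contains no ear. So the nodes of $W$ in $C$, if any, form a subpath of $W$ consisting of tree edges. In particular, at most two non-tree edges of $W$ have an end in $C$, and none has both ends in $C$.

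Now let $xy$ be a non-tree edge of $W$ with no end in $S$. Since $T$ is a depth-first search tree, we may assume that $x$ is an ancestor of $y$. The two nodes lie in different components of $T-S$, so the tree path from $x$ down to $y$ meets $S$. The component of $x$ therefore contains the parent of a node of $S$.

There are at most $\nu$ such components, and they account for at most $2\nu$ non-tree edges of $W$. At most $2\nu$ further edges of $W$ have an end in $S$. □

**Theorem 5.** *Fix $k\ge2$. A 2-connected graph with $m$ edges and no subdivision of $L_k$ or $N_k$ has at most $(m+1)^{16k^6}$ paths between any two nodes, and they can be listed in polynomial time. RRSPP is polynomially solvable in all digraphs whose underlying graph contains no subdivision of $L_k$ or $N_k$.*

**Proof.** Fix a depth-first search tree $T$ of the 2-connected graph. By Lemmas 4 and 5, every path has fewer than $16k^6$ non-tree edges. A path is determined by its ends and its non-tree edges: it is the symmetric difference of the tree path between its ends and the fundamental cycles of those edges. Trying all sets of fewer than $16k^6$ edges proves the first assertion.

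For the second, let $U_1,\dots,U_t$ be the blocks of the underlying graph that lie between $o$ and $d$. Let $c_1,\dots,c_{t-1}$ be the cut nodes between them, and put $c_0=o$ and $c_t=d$. The paths in $P$ are exactly the concatenations of directed paths from $c_{i-1}$ to $c_i$ in $U_i$. Both $\overline l(p)$ and $\delta_p(d)$ are sums over these blocks, so the blocks can be optimized separately.

Each block is a single edge or is 2-connected. List its paths from $c_{i-1}$ to $c_i$. As there are no parallel arcs, each of them corresponds to at most one directed path. Evaluate each directed path by one shortest path computation and keep the best. □

## 6. The classification

**Statement 3** (Robertson and Seymour [20]). For every planar graph $H$, every graph of sufficiently large treewidth has $H$ as a minor.

A minor of maximum degree three is also a topological minor [5, Section 1.7]. Hence a closed class of unbounded treewidth contains every planar graph of maximum degree three.

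**Theorem 6.** *Every closed class $\mathcal G$ falls under exactly one of the following cases.*

*(a) Some ladder and some necklace are not in $\mathcal G$. Then RRSPP($\mathcal G$) is polynomially solvable.*

*(b) $\mathcal G$ has bounded treewidth and contains all ladders or all necklaces. Then RRSPP($\mathcal G$) is NP-hard, is solvable in pseudopolynomial time, and has an FPTAS.*

*(c) $\mathcal G$ has unbounded treewidth. Then RRSPP($\mathcal G$) is strongly NP-hard, its decision version is W[1]-hard with parameter $D$, and it has no EPTAS unless FPT = W[1].*

**Proof.** A closed class of unbounded treewidth contains all planar graphs of maximum degree three, including all ladders and necklaces. So the cases are exclusive and exhaustive, and (c) follows from Theorem 1 and Corollary 1. Case (b) follows from Theorems 3 and 4 and Corollary 2.

In case (a), note that $L_k$ and $N_k$ are topological minors of $L_{k+1}$ and $N_{k+1}$, respectively. So there is a single $k$ with $L_k,N_k\notin\mathcal G$. No member of $\mathcal G$ contains a subdivision of either, and Theorem 5 applies. □

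**Corollary 3.** *Let $\mathcal G$ be a closed class.*

1. *If P ≠ NP, then RRSPP($\mathcal G$) is polynomially solvable if and only if the 2-connected graphs in $\mathcal G$ have polynomially many paths.*
2. *If FPT ≠ W[1], then each of the following holds if and only if $\mathcal G$ has bounded treewidth: RRSPP($\mathcal G$) has a pseudopolynomial algorithm; it has an FPTAS; it has an EPTAS; its decision version is fixed-parameter tractable in $D$.*

**Proof.** Ladders and necklaces are 2-connected and have exponentially many paths, so part 1 follows from Theorems 5 and 6. Part 2 follows from Theorem 6, since FPT ≠ W[1] implies P ≠ NP. For fixed-parameter tractability in bounded treewidth, answer no if $Z(p_0)>2D$, and otherwise apply Theorem 3. □

## 7. Conclusions

For classes of underlying graphs closed under topological minors, Theorem 6 settles which cases are polynomial and which have efficient approximation schemes, under the usual complexity assumptions. The problem is polynomial only when the paths in each block can be listed in polynomial time. An EPTAS exists only under bounded treewidth, and then an FPTAS exists as well. In particular, planarity does not give an EPTAS, although it does for many other optimization problems [21].

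The classification allows directed cycles, and the proof of Theorem 1 uses them. Corollary 1 excludes an EPTAS for planar digraphs and for acyclic digraphs separately. We have not determined whether one exists for digraphs that are both planar and acyclic, or for undirected planar networks. Our lower bounds also do not exclude approximation schemes whose exponent grows sufficiently fast with $1/\varepsilon$.

## References

[1] I. Averbakh, V. Lebedev, Interval data minmax regret network optimization problems, Discrete Applied Mathematics 138 (2004) 289–301.

[2] H.L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, SIAM Journal on Computing 25 (1996) 1305–1317.

[3] J. Chen, X. Huang, I.A. Kanj, G. Xia, Strong computational lower bounds via parameterized complexity, Journal of Computer and System Sciences 72 (2006) 1346–1367.

[4] M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, S. Saurabh, Parameterized Algorithms, Springer, 2015.

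[5] R. Diestel, Graph Theory, fifth ed., Springer, 2017.

[6] G.A. Dirac, Some theorems on abstract graphs, Proceedings of the London Mathematical Society (3) 2 (1952) 69–81.

[7] P. Erdős, G. Szekeres, A combinatorial problem in geometry, Compositio Mathematica 2 (1935) 463–470.

[8] B. Escoffier, J. Monnot, O. Spanjaard, Some tractable instances of interval data minmax regret problems: bounded distance from triviality, Cahier du LAMSADE 265, 2007; short version in Proceedings of SOFSEM 2008.

[9] M.R. Garey, D.S. Johnson, Computers and Intractability, W.H. Freeman, 1979.

[10] T. Huynh, G. Joret, P. Micek, M.T. Seweryn, P. Wollan, Excluding a ladder, arXiv:2002.00496, 2020.

[11] K. Jansen, S. Kratsch, D. Marx, I. Schlotter, Bin packing with fixed number of bins revisited, Journal of Computer and System Sciences 79 (2013) 39–49.

[12] O.E. Karaşan, M.Ç. Pınar, H. Yaman, The robust shortest path problem with interval data, manuscript, Bilkent University, 2001.

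[13] A. Kasperski, P. Zieliński, An approximation algorithm for interval data minmax regret combinatorial optimization problems, Information Processing Letters 97 (2006) 177–180.

[14] A. Kasperski, P. Zieliński, The robust shortest path problem in series-parallel multidigraphs with interval data, Operations Research Letters 34 (2006) 69–76.

[15] A. Kasperski, P. Zieliński, On the existence of an FPTAS for minmax regret combinatorial optimization problems with interval data, Operations Research Letters 35 (2007) 525–532.

[16] A. Kasperski, P. Zieliński, Inapproximability of minmax regret optimization problems with interval costs, arXiv:2612.24935, 2026.

[17] P. Kouvelis, G. Yu, Robust Discrete Optimization and its Applications, Kluwer, 1997.

[18] D. Marx, On the optimality of planar and geometric approximation schemes, in: Proceedings of FOCS 2007, pp. 338–348.

[19] D. Marx, Can you beat treewidth?, Theory of Computing 6 (2010) 85–112.

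[20] N. Robertson, P.D. Seymour, Graph minors. V. Excluding a planar graph, Journal of Combinatorial Theory, Series B 41 (1986) 92–114.

[21] B.S. Baker, Approximation algorithms for NP-complete problems on planar graphs, Journal of the ACM 41 (1994) 153–180.

[22] P. Zieliński, The computational complexity of the relative robust shortest path problem with interval data, European Journal of Operational Research 158 (2004) 570–576.
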